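# Sparse ROP: How sparse can rank-one projections be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random rank-one projections recover all low-rank matrices from an optimal number of measurements, but each projection involves every entry. Single entries are the sparsest rank-one projections, and they miss spiked matrices. In this paper, we determine what happens in between. When the two projection vectors have i.i.d. entries with densities $\theta_1$ and $\theta_2$, the number of measurements needed to recover all $p_1\times p_2$ matrices of rank $r$ is shown to be of order
$$r(p_1+p_2)+\frac{p_2}{\theta_1}+\frac{p_1}{\theta_2}+\frac{\log(p_1+p_2)}{\theta_1\theta_2}$$
for all values of the parameters. Nuclear norm minimization attains this order, and no incoherence is assumed. In particular, for square matrices of all but nearly full rank, density $1/r$ minimizes the orders of both the sample size and the number of nonzero coordinates in the design.

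Noisy measurements are also considered. A uniform guarantee in the Frobenius norm has a second threshold, at density $1/\sqrt r$. Under Gaussian noise, however, a two-step estimator attains the minimax rate of the dense design down to density $1/r$.

## 1. Introduction

Low-rank matrices have to be reconstructed from a few linear measurements in recommender systems, quantum tomography, phase retrieval and covariance sketching. The cost of a design depends on the number of measurements and also on how much of the matrix each of them involves.

Two classical designs sit at opposite ends. The Gaussian ensemble recovers all $p_1\times p_2$ matrices of rank $r$ from $O(r(p_1+p_2))$ measurements [6, 21], each specified by $p_1p_2$ numbers. Matrix completion [7] reads one entry at a time, but it requires an incoherent matrix. Cai and Zhang [5] proposed the rank-one projection (ROP) model
$$y_i=(\beta^{(i)})^\top A\gamma^{(i)}+z_i,\qquad i=1,\dots,n,\tag{1.1}$$
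abbreviated $y=\mathcal X(A)+z$. They motivated it by the storage needed for the Gaussian ensemble, and by a matrix with one nonzero row, which matrix completion cannot recover without reading that whole row. For sub-Gaussian vectors and $z=0$, they proved that
$$A_*=\arg\min_M\{\|M\|_*:\mathcal X(M)=y\}\tag{1.2}$$
recovers all rank-$r$ matrices when $n\gtrsim r(p_1+p_2)$.

At that sample size the projection vectors contain about $r(p_1+p_2)^2$ numbers, at least $r$ times as many as $A$ itself. Moreover, matrix completion is also an instance of (1.1), with one nonzero coordinate in each vector. This suggests a question. *How far can the vectors be thinned toward matrix completion before some low-rank matrix is lost, and is the one-row matrix the first to go?*

The existing theory does not answer it. Uniform guarantees for rank-one measurements come mainly from an $\ell_1/\ell_2$ isometry [5, 9] or from the small-ball method [15, 17, 19]. For vectors of density $\theta$, both multiply the sample size by a power of $1/\theta$. The same is true of the moment-dependent constants in the recent results of Huang and Li [14] on heavy-tailed quadratic sampling and of McRae [18] on nonconvex recovery.

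Sparse designs have been studied for other purposes. Wagner and Zuk [22] pointed out that ROP is dense and proposed row and column measurements instead. Their Gaussian design recovers any fixed low-rank matrix, but its null space contains rank-one matrices. Sparse rank-one measurements also appear as norm-preserving Khatri–Rao sketches [11] and in the sketching of sparse matrices [12].

In this paper, we find the sample complexity of sparse ROP, up to constants, for all ranks, dimensions and densities. The price of sparsity turns out to be additive. For $p\times p$ matrices and $\theta\ge(\log p)/p$, the answer is
$$n\asymp p\,(r+1/\theta).$$
The term $p/\theta$ is exactly what the one-row matrices demand. Thus density $1/r$ costs nothing in the order of the sample size. At this density the two standard methods cannot go below the order $\min(r^3p,p^2)$. The proof rests on a decomposition theorem, which says that a sparse design controls the Frobenius norm up to a part with small nuclear norm.

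The rest of the paper is organized as follows. Section 2 treats exact recovery and compares the decomposition theorem with other conditions. Section 3 gives upper and lower bounds under bounded noise and under Gaussian noise. Section 4 is a brief discussion. The main results are proved in Section 5 and the technical lemmas in the Appendix.

## 2. Matrix recovery in the noiseless case

We first fix the notation. Put $p=p_1+p_2$ and $p_0=\min(p_1,p_2)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We also use
$$\|R\|_{\rm row}=\sum_j\|R_{j\cdot}\|_2,\qquad \|R\|_{\rm col}=\sum_k\|R_{\cdot k}\|_2,\qquad \|R\|_1=\sum_{j,k}|R_{jk}|,$$
each of which dominates $\|R\|_*$. The best rank-$r$ approximation of $R$ is $R_{\max(r)}$, and $R_{-\max(r)}=R-R_{\max(r)}$. "Rank-$r$" means rank at most $r$, where $1\le r\le p_0$.

Fix a symmetric sub-Gaussian distribution $\mathcal P$ with variance one, such as the normal or the Rademacher distribution. The positive constants $C$ and $c$ depend only on $\mathcal P$ and may change from line to line.

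**Definition 2.1** (Sparse ROP). Let $\theta_1,\theta_2\in(0,1]$. Define $b\in\mathbb R^{p_1}$ and $g\in\mathbb R^{p_2}$ by $b_j=\delta_j\xi_j$ and $g_k=\delta'_k\xi'_k$, where
$$\delta_j\sim\mathrm{Bernoulli}(\theta_1),\qquad \delta'_k\sim\mathrm{Bernoulli}(\theta_2),\qquad \xi_j,\xi'_k\sim\mathcal P$$
are all independent. Let $(b_i,g_i)$ be independent copies of $(b,g)$. The map $\mathcal X$ in (1.1) is a *sparse ROP* if $\beta^{(i)}=b_i/\sqrt{\theta_1}$ and $\gamma^{(i)}=g_i/\sqrt{\theta_2}$.

From now on $\mathcal X$ is a sparse ROP. The scaling gives $E[\mathcal X(R)]_i^2=\|R\|_F^2$. Measurement $i$ *hits* row $j$ if $\delta_{ij}=1$, and it hits entry $(j,k)$ if $\delta_{ij}=\delta'_{ik}=1$. Write
$$s_1=\theta_1p_1,\qquad s_2=\theta_2p_2,\qquad d=n\theta_1\theta_2 .$$
These are the expected support sizes of the two vectors and the expected number of hits per entry.

### 2.1. Identifiability and exact recovery

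Define
$$n_*(r)=rp+\frac{p_2}{\theta_1}+\frac{p_1}{\theta_2}+\frac{\log p}{\theta_1\theta_2}=rp+\frac{s_1+s_2+\log p}{\theta_1\theta_2}.$$

**Theorem 2.1.** *The following hold for all $p_1,p_2,r,\theta_1,\theta_2$.*

1. *If $n\ge Cn_*(r)$, then with probability at least $1-e^{-p}-e^{-cd}$, every rank-$r$ matrix $A$ is the unique solution of (1.2) with $y=\mathcal X(A)$.*
2. *If $n\le n_*(r)/128$, then with probability at least $1-2e^{-\sqrt p/8}$, some nonzero rank-$r$ matrix satisfies $\mathcal X(A)=0$. In that case no method recovers all rank-$r$ matrices.*

The four terms of $n_*(r)$ come from the degrees of freedom, a single row, a single column and a single entry. The theorem says that there is no other obstruction, and that these four do not interact.

The one-row matrices also give a lower bound for every rank-one design, random or not. If fewer than $p_2$ indices $i$ have $\beta^{(i)}_j\ne0$, then some $v\neq0$ is orthogonal to all the corresponding $\gamma^{(i)}$, and $\mathcal X(e_jv^\top)=0$. Columns behave in the same way. Hence identifiability of rank-one matrices requires
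$$\sum_i|\operatorname{supp}\beta^{(i)}|\ge p_1p_2,\qquad \sum_i|\operatorname{supp}\gamma^{(i)}|\ge p_1p_2.\tag{2.1}$$
Sparse ROP meets this bound and the degrees-of-freedom bound at the same time.

**Corollary 2.1.** *Suppose $r\le p_0/\log p$ and take $s_1=s_2=p_0/r$. Then $n_*(r)\le4rp$. Consequently, $O(rp)$ measurements, whose vectors have $O(p_1p_2)$ nonzero coordinates in total in expectation, recover all rank-$r$ matrices through (1.2) with the probability in Theorem 2.1.*

For square matrices, each of these measurements involves on average a fraction $1/r^2$ of the entries.

### 2.2. A decomposition theorem

The upper bounds in this paper follow from one property of $\mathcal X$. Let
$$\Delta(R)=\frac{\|\mathcal X(R)\|_2}{\sqrt n}+\sqrt{\frac pn}\,\|R\|_*,\qquad \Lambda=\sqrt{(s_1+\log p)(s_2+\log p)},\qquad \eta=\frac\Lambda d .$$

**Theorem 2.2.** *There is a constant $K$, depending only on $\mathcal P$, such that the following holds when $d\ge K(s_1+s_2+\log p)$. With probability at least $1-e^{-p}-e^{-cd}$, every $R\in\mathbb R^{p_1\times p_2}$ can be written as $R=R_0+R_1+R_2+R_3$ with*
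$$\|R_0\|_F\le C\Delta(R),\qquad \frac{\|R_1\|_{\rm row}}{\sqrt{\theta_2}}+\frac{\|R_2\|_{\rm col}}{\sqrt{\theta_1}}+\|R_3\|_1\le C\eta\|R\|_* .$$

For a dense design one simply has $\|R\|_F\le C\Delta(R)$. For a sparse design this inequality can fail. The theorem confines the failure to a part whose nuclear norm is a small fraction of $\|R\|_*$, and such a part does no harm to (1.2).

### 2.3. RUB, small-ball and other conditions

The restricted uniform boundedness (RUB) condition of [5] requires
$$C_1\|A\|_F\le\|\mathcal X(A)\|_1/n\le C_2\|A\|_F$$
for all rank-$kr$ matrices, with $C_2/C_1<\sqrt k$. Under sparse ROP, $E|\beta^\top A\gamma|\le\sqrt{\theta_1\theta_2}$ for $A=e_1e_1^\top$. For the constant matrix of unit Frobenius norm, the same expectation is of order one when $s_1,s_2\ge1$. So RUB calls for $k\gtrsim1/(\theta_1\theta_2)$, and hence for
$$n\gtrsim\min\{rp/(\theta_1\theta_2),\ p_1p_2\}.$$

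The usual small-ball bound has the same limitation. It compares $t\,P(|\beta^\top A\gamma|\ge t)$ with $\sqrt{rp/n}$, and for $A=e_1e_1^\top$ the former is at most $\sqrt{\theta_1\theta_2}$ at every level $t$.

The Frobenius-robust null space property of [15], with constants free of the parameters, would give a uniform error bound in the Frobenius norm. Theorem 3.2 below shows that such a bound is false in general when $n\asymp n_*(r)$.

## 3. Matrix recovery under noise

### 3.1. Bounded noise case

Suppose $\|z\|_2\le\sigma\sqrt n$, and consider
$$\hat A=\arg\min_M\{\|M\|_*:\|y-\mathcal X(M)\|_2\le\sigma\sqrt n\}.$$

**Theorem 3.1** (Upper bound). *If $n\ge Cn_*(r)$, then with probability at least $1-e^{-p}-e^{-cd}$, for all $A$, all $\sigma\ge0$ and all such $z$,*
$$\|\hat A-A\|_*\le C\big(\sqrt r\,\sigma+\|A_{-\max(r)}\|_*\big),$$
$$\|\hat A-A\|_F\le C(1+\eta\sqrt r)\Big(\sigma+\frac{\|A_{-\max(r)}\|_*}{\sqrt r}\Big).$$

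Sparsity does not affect the first bound. The next result shows that the extra factor in the second is not an artifact. Let $\eta_0=\sqrt{s_1s_2}/d$, so that $\eta_0\le\eta\le2\eta_0$ when $s_1,s_2\ge\log p$.

**Theorem 3.2** (Lower bound). *Let $n\le p_1p_2/160$. With probability at least $0.9$ over $\mathcal X$, any estimator that satisfies*
$$\|\hat A-A\|_F\le L\Big(\sigma+\frac{\|A_{-\max(r)}\|_*}{\sqrt r}\Big)\tag{3.1}$$
*for all $A$, all $\sigma$ and all $\|z\|_2\le\sigma\sqrt n$ has*
$$L\ge\frac1{200}\min\Big(\eta_0\sqrt r,\ \sqrt{p_1p_2/n}\Big).$$

**Remark 3.1.** Take $p_1=p_2$, $\theta_1=\theta_2=\theta\ge(\log p)/p_1$ and $r=o(p)$. With $O(rp)$ measurements, exact recovery and stability in the nuclear norm are possible if and only if $\theta\gtrsim1/r$. The guarantee (3.1) with bounded $L$ is possible if and only if $\theta\gtrsim1/\sqrt r$. Amplification of adversarial noise by nuclear norm minimization was found earlier for matrix completion and blind deconvolution [16].

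### 3.2. Gaussian noise case

For a fixed matrix and i.i.d. $N(0,\sigma^2)$ noise, the second threshold can be avoided. Suppose there are $2n$ measurements. From the first $n$, which we denote by $(\mathcal X,y)$, compute
$$\tilde A=\arg\min_M\Big\{\frac1{2n}\|y-\mathcal X(M)\|_2^2+\lambda\|M\|_*\Big\},\qquad\lambda=C_0\sigma\sqrt{p/n},$$
where $C_0$ is a sufficiently large constant. Theorem 2.2 suggests that any excess error of $\tilde A$ sits in a few entries. We repair them by the median rule of Count-Sketch [8], using the other $n$ measurements:
$$\hat U_{jk}=\operatorname{median}\Big\{\frac{y_i-(\beta^{(i)})^\top\tilde A\gamma^{(i)}}{\beta^{(i)}_j\gamma^{(i)}_k}:\ i>n,\ |b_{ij}|\ge\tfrac12,\ |g_{ik}|\ge\tfrac12\Big\}.$$
An empty median is zero. Let $m=p_0/d$, and let $\hat A$ be $\tilde A$ plus the matrix that keeps only the $\lfloor m\rfloor$ entries of $\hat U$ of largest absolute value.

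**Theorem 3.3.** *Suppose $s_1,s_2\ge\log p$ and $n\ge Cn_*(r)$. For each $A$, with probability at least $1-Cp^{-2}$,*
$$\|\hat A-A\|_F^2\le C\Big(\frac{\sigma^2r(p_1+p_2)}n+\frac{\|A_{-\max(r)}\|_*^2}r\Big).$$

The estimator does not use $r$, and the bound does not involve the densities.

**Remark 3.2.** The rate $\sigma^2rp/n$ is minimax over rank-$r$ matrices, by the argument for Theorem 2.4 of [5]. If $p_2\ge p_1$, the matrices supported on $r$ fixed rows form a linear model of dimension $rp_2$. Its Gram matrix has expected trace $2nrp_2$ at every density. So, with probability at least $0.9$, half of its eigenvalues are at most $40n$, and these directions force a squared error of order $\sigma^2rp_2/n$.

## 4. Discussions

This paper determines the order of the sample size for ROP on the whole range between dense vectors and matrix completion. The one-row example that motivated ROP turns out to be extremal. Together with its transpose and the dimension count, it decides when uniform recovery is possible, until the vectors have fewer than about $\log p$ nonzero coordinates. Below that level, unobserved entries take over.

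We have not optimized the constants. The bound (2.1) counts nonzero coordinates, and it does not rule out shorter descriptions of structured or pseudorandom designs. Theorem 3.3 assumes that $\sigma$ is known and that $s_1,s_2\ge\log p$. Finally, the proofs use the independence of $\beta$ and $\gamma$. The symmetric model $\beta=\gamma$, which would allow covariance estimation from sparse one-dimensional projections, remains open.

## 5. Proofs

We use the inequalities of Chernoff, Bernstein and McDiarmid, symmetrization, contraction and the Vapnik–Chervonenkis (VC) bound in their standard forms [3]. For independent vectors $\xi,\xi'$ with i.i.d. entries from $\mathcal P$, we have
$$E\langle x,\xi\rangle^4\le C\|x\|_2^4,\qquad E(\xi^\top M\xi')^4\le C\|M\|_F^4 .$$
The Paley–Zygmund inequality therefore gives
$$P\big(|\langle x,\xi\rangle|\ge\tfrac12\|x\|_2\big)\ge c,\qquad P\big(|\xi^\top M\xi'|\ge\tfrac12\|M\|_F\big)\ge c.\tag{5.1}$$

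### 5.1. Technical tools

The four lemmas below are proved in the Appendix.

**Lemma 5.1.** *Let $q=\lceil\log p\rceil$. For every finite real sequence $\lambda$,*
$$\Big(E\Big\|\sum_i\lambda_ib_ig_i^\top\Big\|^{2q}\Big)^{1/2q}\le C\big(\sqrt{\theta_1\theta_2p}\,\|\lambda\|_2+\Lambda\|\lambda\|_\infty\big).$$

**Lemma 5.2.** *Let $\mu(R)=E|b^\top Rg|$. If $d\ge s_1+s_2+\log p$, then with probability at least $1-e^{-p}$,*
$$\mu(R)\le C\sqrt{\theta_1\theta_2}\,\Delta(R)\quad\text{for all }R.$$

The next lemma will show that $\mu(R)$ controls everything except a few large rows, columns and entries. Splittings of this kind are familiar from moment inequalities for $U$-statistics [13].

**Lemma 5.3.** *Let $H_1,H_2,\dots$ be finitely many events of probability $\pi$, with $\sum_v|\operatorname{Cov}(1_{H_u},1_{H_v})|\le3\pi$ for every $u$. If $t_1\ge t_2\ge\dots\ge0$ and $0<\epsilon\le1$, then*
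$$\pi\sum_{u>\epsilon/\pi}t_u^2\le\frac4\epsilon\Big[E\Big(\sum_ut_u^21_{H_u}\Big)^{1/2}\Big]^2 .$$

A large row or entry will be detected from the measurements that hit it. The difficulty is that the list of large rows or entries depends on $R$, and so do their sizes. The last lemma, which is the main tool, handles all lists and all sizes at once.

Let $\omega,\omega_1,\dots,\omega_n$ be i.i.d., and consider at most $p^2$ *sites*. Each site $e$ carries an event $H_e$ with $P(\omega\in H_e)=\pi$, and a map $\phi_e$ into a Euclidean space $\mathbb V$. Put $D=n\pi$. Let $N(\cdot)$ be a norm on $\mathbb V$. Let $Z$ be a symmetric random vector in $\mathbb V$ whose independent copies satisfy
$$E\sup_{N(x)\le1}\Big\langle x,\sum_i\lambda_iZ_i\Big\rangle\le a_1\|\lambda\|_2+a_2\|\lambda\|_\infty\tag{5.2}$$
for every finite sequence $\lambda$.

Call a list $e_1,\dots,e_M$ of distinct sites *$\epsilon$-isolated* if both of the following hold for every $u$, conditionally on $\omega\in H_{e_u}$:

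- the event $\bigcup_{v<u}H_{e_v}$ has probability at most $\epsilon$;
- the law of $\phi_{e_u}(\omega)$ is within total variation distance $\epsilon$ of the law of $Z$.

Define the *hits* $J_u=\{i:\omega_i\in H_{e_u}\}$ and the *first hits* $I_u=J_u\setminus\bigcup_{v<u}J_v$. The device of counting first hits in order of magnitude comes from the analysis of expander codes for sparse recovery [2].

**Lemma 5.4.** *Let $0<\epsilon\le1/2$ and $D\ge C\epsilon^{-2}\log p$. With probability at least $1-e^{-c\epsilon^2D}$, the following hold for all $\epsilon$-isolated lists, all positive nonincreasing $w,t\in\mathbb R^M$ and all $x\in\mathbb V$:*
$$\max_u|J_u|\le2D,\qquad\sum_uw_ut_u|J_u\setminus I_u|\le3\epsilon D\langle w,t\rangle,\tag{5.3}$$
$$\begin{aligned}&\sum_uw_u\sum_{i\in I_u}\min\big(|\langle x,\phi_{e_u}(\omega_i)\rangle|,t_u\big)\\&\quad\le C\Big\{\epsilon D\langle w,t\rangle+D\|w\|_1E|\langle x,Z\rangle|+N(x)\big(a_1\sqrt D\|w\|_2+a_2\|w\|_\infty\big)\Big\}.\end{aligned}\tag{5.4}$$
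*The constants in this lemma are absolute.*

### 5.2. Proof of Theorem 2.2

Let $\kappa\in(0,1/6]$ be a constant, to be fixed in Step 4. In this proof $C$ and $c$ do not depend on $\kappa$, while $C_\kappa$ and $c_\kappa$ may. The constant $K\ge1/\kappa$ is chosen last.

We work on the event of Lemma 5.2 and on $O(p^2)$ further events, introduced as they are needed. None of them depends on $R$, and each of the further events fails with probability at most $e^{-c_\kappa d}$. Since $d\ge K\log p$, a union bound gives the stated probability.

By Bernstein's inequality and (5.1), we may assume that for all $j,k$,
$$\sum_ig_{ik}^2\le2n\theta_2,\qquad\sum_ib_{ij}^2\delta'_{ik}\le2d,\qquad\#\{i:|b_{ij}g_{ik}|\ge\tfrac14\}\ge cd,\tag{5.5}$$
and that every row is hit at least $n\theta_1/2$ times. We assume the same with rows and columns exchanged.

Fix $R\ne0$ and put
$$\Delta=\Delta(R),\qquad\Gamma=\eta\|R\|_*,\qquad h=\Delta^2/\Gamma,\qquad Y_i=b_i^\top Rg_i .$$
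Then $\|Y\|_2\le\sqrt d\,\Delta$. For a nonnegative vector $t$ and its coordinatewise truncation $w=\min(t,h)$,
$$\langle w,t\rangle=\|w\|_2^2+h\|t-w\|_1.\tag{5.6}$$
We write $b^{-j}$ for $b$ with coordinate $j$ set to zero, and similarly $g^{-k}$.

**Step 1: a scale for each row.** Define
$$\tau_j=\inf\Big\{\tau>0:\theta_2\sum_k\min(R_{jk}^2/\tau^2,1)\le\kappa\Big\}.$$
Then
$$\#\{k:|R_{jk}|>\tau_j\}\le\frac\kappa{\theta_2},\qquad\sum_{k:|R_{jk}|\le\tau_j}R_{jk}^2\le\frac{\tau_j^2}{\theta_2}.\tag{5.7}$$

Suppose $\tau_j>0$. The variable $U=\sum_k\delta'_k\min(R_{jk}^2/\tau_j^2,1)$ has $EU=\kappa$ and $EU^2\le2\kappa$, so $P(U\ge\kappa/2)\ge\kappa/8$. Apply (5.1) conditionally on $\delta'$. This gives a constant $\alpha\in(0,1)$, depending only on $\kappa$ and $\mathcal P$, such that
$$P\big(|\langle R_{j\cdot},\xi_jg\rangle|\ge\alpha\tau_j\big)\ge3\alpha.\tag{5.8}$$

The sets $\{v\in\mathbb R^{p_2}:|\langle x,v\rangle|\ge t\}$ form a class of VC dimension $O(p_2)$, and $n\theta_1\ge Kp_2$. So we may assume that, among the vectors $\xi_{ij}g_i$ with $i$ hitting row $j$, the frequency of every such set is within $\alpha$ of its probability. It follows that, whenever $\tau_j>0$,
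$$\#\{i:|b_{ij}\langle R_{j\cdot},g_i\rangle|\ge\alpha\tau_j\}\ge\alpha n\theta_1.\tag{5.9}$$

**Step 2: bounding the row scales.** Let $\epsilon\le1/2$ be small in terms of $\alpha$. List the rows with $\tau_j>0$ in decreasing order of $\tau_j$, and stop after at most $\lfloor\epsilon/\theta_1\rfloor$ rows. Let $t$ be the vector of their scales, and let $w=\min(t,h)$.

Apply Lemma 5.4 with the rows as sites, and with
$$H_j=\{\delta_j=1\},\qquad D=n\theta_1,\qquad\phi_j=b^{-j}g^\top,\qquad Z=bg^\top,\qquad N=\|\cdot\|_*.$$
By Lemma 5.1, (5.2) holds with $a_1=C\sqrt{\theta_1\theta_2p}$ and $a_2=C\Lambda$. If the list is nonempty, then $\theta_1\le\epsilon$ and the list is $\epsilon$-isolated.

Let $j$ be the $u$th row of the list. We have $Y_i=b_{ij}\langle R_{j\cdot},g_i\rangle+\langle R,\phi_j(\omega_i)\rangle$. Hence every $i\in I_u$ counted in (5.9) satisfies
$$\alpha t_u\le|Y_i|+\min\big(|\langle R,\phi_j(\omega_i)\rangle|,t_u\big).$$
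Multiply by $w_u$ and sum. The sets $I_u$ are disjoint, so (5.3), (5.4) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\alpha(\alpha-3\epsilon)D\langle w,t\rangle\le{}&\sqrt{2D}\,\|w\|_2\|Y\|_2+C\epsilon D\langle w,t\rangle+CD\|w\|_1\mu(R)\\&+C\|R\|_*\big(\sqrt{\theta_1\theta_2pD}\,\|w\|_2+\Lambda h\big).\end{aligned}$$
Take $\epsilon$ to be a small multiple of $\alpha^2$. Using Lemma 5.2, $\|w\|_1\le\|w\|_2/\sqrt{\theta_1}$ and $\Lambda/D=\theta_2\eta$, we obtain
$$\langle w,t\rangle\le C_\kappa\big(\sqrt{\theta_2}\,\Delta\|w\|_2+\theta_2\Delta^2\big).$$
By (5.6), this implies $\|w\|_2\le C_\kappa\sqrt{\theta_2}\Delta$ and $\|t-w\|_1\le C_\kappa\theta_2\Gamma$.

For the rows outside the list, use (5.1), then Jensen's inequality in $g$, and then (5.8):
$$\mu(R)\ge cE\Big(\sum_j\delta_j\langle R_{j\cdot},g\rangle^2\Big)^{1/2}\ge c_\kappa E\Big(\sum_j\delta_j\tau_j^2\Big)^{1/2}.$$
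By Lemmas 5.2 and 5.3, the sum of $\tau_j^2$ over these rows is at most $C_\kappa\theta_2\Delta^2$.

Thus $\tau$ is the sum of two nonnegative vectors, one of $\ell_2$ norm at most $C_\kappa\sqrt{\theta_2}\Delta$ and one of $\ell_1$ norm at most $C_\kappa\theta_2\Gamma$. Split each row of the matrix $(R_{jk}1\{|R_{jk}|\le\tau_j\})$ in the same proportion. By (5.7), one part has Frobenius norm at most $C_\kappa\Delta$. The other part, which we call $R_1$, satisfies
$$\|R_1\|_{\rm row}\le C_\kappa\sqrt{\theta_2}\,\Gamma.\tag{5.10}$$

Define column scales $\tau'_k$ in the same way. The matrix $(R_{jk}1\{\tau_j<|R_{jk}|\le\tau'_k\})$ then splits into a part of Frobenius norm at most $C_\kappa\Delta$ and a part $R_2$ with
$$\|R_2\|_{\rm col}\le C_\kappa\sqrt{\theta_1}\,\Gamma.\tag{5.11}$$

**Step 3: the remaining entries.** Let $S=\{(j,k):|R_{jk}|>\max(\tau_j,\tau'_k)\}$. It has at most $\kappa/\theta_2$ elements in each row and at most $\kappa/\theta_1$ in each column. So the events $H_{jk}=\{\delta_j=\delta'_k=1\}$, $(j,k)\in S$, satisfy the assumption of Lemma 5.3. By (5.1),
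$$\mu(R)\ge cE\Big(\sum_{(j,k)\in S}R_{jk}^21_{H_{jk}}\Big)^{1/2}.$$
List the elements $e_1,e_2,\dots$ of $S$ in decreasing order of $t_u=|R_{e_u}|$, and stop after at most $\lfloor\kappa/(\theta_1\theta_2)\rfloor$ of them. By Lemmas 5.2 and 5.3, the unlisted entries of $S$ have Frobenius norm at most $C_\kappa\Delta$.

Put $w=\min(t,h)$. Let $W$ and $R_3$ be supported on the list, with entries $\operatorname{sign}(R_{e_u})w_u$ and $\operatorname{sign}(R_{e_u})(t_u-w_u)$. We have reached
$$R=F+W+R_1+R_2+R_3,\qquad\|F\|_F\le C_\kappa\Delta.$$
Let $G=\langle w,t\rangle=\|W\|_F^2+h\|R_3\|_1$. It suffices to prove $G\le C_\kappa\Delta^2$, for then $R_0=F+W$ completes the decomposition. We may assume that the list is nonempty, which forces $\theta_1,\theta_2\le\kappa$.

Apply Lemma 5.4 with the entries as sites, $D=d$, $\phi_{jk}=b^{-j}(g^{-k})^\top$, and with $Z$ and $N$ as in Step 2. The list is $3\kappa$-isolated. Indeed, given $H_{e_u}$, the listed entries in the same row, in the same column, and elsewhere are hit with probability at most $\kappa$ for each of the three groups. The total variation distance is at most $\theta_1+\theta_2$.

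For $e_u=(j,k)$ and $i\in I_u$,
$$Y_i=b_{ij}g_{ik}R_{jk}+\langle R,\phi_{jk}(\omega_i)\rangle+\langle R_{j\cdot},b_{ij}g_i^{-k}\rangle+\langle R_{\cdot k},g_{ik}b_i^{-j}\rangle.$$
For each of the last three terms, truncate its absolute value at $t_u$, multiply by $w_u$, and sum over $u$ and $i\in I_u$. Call the results $\Sigma_0$, $\Sigma_{\rm row}$ and $\Sigma_{\rm col}$. Arguing as in Step 2, with (5.5) in place of (5.9), we get
$$\tfrac14(c-9\kappa)\,dG\le\sqrt2\,d\,\|w\|_2\Delta+\Sigma_0+\Sigma_{\rm row}+\Sigma_{\rm col}.\tag{5.12}$$
Since $\|w\|_1\le\|w\|_2/\sqrt{\theta_1\theta_2}$, (5.4) and Lemma 5.2 give
$$\Sigma_0\le Cd\,(\kappa G+\|w\|_2\Delta+\Delta^2).\tag{5.13}$$

**Step 4: the cross terms.** For a row $j$ and $x\in\mathbb R^{p_2}$, define
$$\Phi_j(x)=\sum_{u,k:\ e_u=(j,k)}w_u\sum_{i\in I_u}\min\big(|\langle x,b_{ij}g_i^{-k}\rangle|,t_u\big).$$
This function is subadditive, and $\Sigma_{\rm row}=\sum_j\Phi_j(R_{j\cdot})$.

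For each $j$, apply Lemma 5.4 to the sites in row $j$ only, with $\phi_{jk}=b_jg^{-k}$ and $Z=\xi_jg$. The part of our list in row $j$ is $3\kappa$-isolated, and its first-hit sets contain the corresponding $I_u$. We use two norms.

- For $N=\|\cdot\|_2$, (5.2) holds with $a_1=\sqrt{s_2}$ and $a_2=0$. Also $E|\langle x,Z\rangle|\le\sqrt{\theta_2}\|x\|_2$.
- For $N=\|\cdot\|_1$, Bernstein's inequality gives (5.2) with $a_1=C\sqrt{\theta_2\log p}$ and $a_2=C\log p$. Also $E|\langle x,Z\rangle|\le\theta_2\|x\|_1$.

Let $G_j$ be the contribution of row $j$ to $G$. The row has at most $\kappa/\theta_2$ listed entries, and $s_2+\log p\le\kappa d$. So (5.4) yields the two bounds
$$\Phi_j(x)\le Cd\big(\kappa G_j+\sqrt\kappa\,\|W_{j\cdot}\|_2\|x\|_2\big),\qquad\Phi_j(x)\le Cd\kappa\big(G_j+h\|x\|_1\big).$$
Use the first for the rows of $F+W+R_1$ and the second for the rows of $R_3$. By $\|W_{j\cdot}\|_2\le h/\sqrt{\theta_2}$ and (5.10),
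$$\sum_j\|W_{j\cdot}\|_2\,\|(F+W+R_1)_{j\cdot}\|_2\le C_\kappa\|w\|_2\Delta+G+C_\kappa h\Gamma .$$

It remains to treat $R_2$. For $i\in\bigcup_uI_u$, let $j(i)$ be the row of the unique listed entry of which $i$ is a first hit. By the Cauchy–Schwarz inequality, (5.5) and (5.11),
$$\begin{aligned}\sum_j\Phi_j\big((R_2)_{j\cdot}\big)&\le h\sum_k\sum_i|g_{ik}|\cdot\delta'_{ik}\big|b_{ij(i)}(R_2)_{j(i)k}\big|\\&\le h\sqrt{2n\theta_2}\sqrt{2d}\,\|R_2\|_{\rm col}\le C_\kappa dh\Gamma.\end{aligned}$$
Since $h\Gamma=\Delta^2$, these estimates add up to
$$\Sigma_{\rm row}\le Cd\sqrt\kappa\,G+C_\kappa d\,(\|w\|_2\Delta+\Delta^2).$$
By symmetry, $\Sigma_{\rm col}$ obeys the same bound. Insert both bounds and (5.13) into (5.12), and fix $\kappa$ so small that the multiples of $G$ on the right are absorbed by the left. As $\|w\|_2\le\sqrt G$, we obtain $G\le C_\kappa(\sqrt G\Delta+\Delta^2)$. Hence $G\le C_\kappa\Delta^2$. ∎

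### 5.3. Proof of Theorems 2.1 and 3.1

*Upper bounds.* Write $v=\|\mathcal X(R)\|_2/\sqrt n$ and $T=\|A_{-\max(r)}\|_*$. On the event of Theorem 2.2, for all $R$,
$$\|R_{\max(r)}\|_*\le C\sqrt r\,\Delta(R)+C\eta\|R\|_*,\qquad\|R\|_F\le C\Delta(R)+C\eta\|R\|_*.\tag{5.14}$$
Both $rp/n$ and $\eta$ are at most $n_*(r)/n$. When this ratio is small enough, the first inequality gives $\|R_{\max(r)}\|_*\le C\sqrt r\,v+\|R\|_*/8$.

Mirsky's inequality states that $\|A+R\|_*$ is at least the $\ell_1$ distance between the ordered singular values of $A$ and of $R$. Therefore
$$\|A\|_*-\|A+R\|_*\le2\|R_{\max(r)}\|_*-\|R\|_*+2T\le C\sqrt r\,v-\tfrac34\|R\|_*+2T.\tag{5.15}$$
For $R=\hat A-A$, the left side is nonnegative and $v\le2\sigma$. This proves the first bound of Theorem 3.1, and (5.14) then gives the second. The case $\sigma=T=0$ is part 1 of Theorem 2.1.

*Lower bound.* If $n\le n_*(r)/128$, one of the four terms of $n_*(r)$ is at least $32n$.

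If $rp\ge32n$, then $n<r\max(p_1,p_2)$. The null space then contains a nonzero matrix supported on $r$ rows or on $r$ columns.

If $p_2/\theta_1\ge32n$, then $\sum_{i,j}\delta_{ij}$ has mean at most $p_1p_2/32$. By Chernoff's inequality, (2.1) holds with probability at most $(e/32)^{p_1p_2}\le e^{-p}$. The case $p_1/\theta_2\ge32n$ is symmetric.

In the remaining case, $s_1,s_2<32d\le\log p$. Assume $p_2\ge p_1$, so that $\theta_2\le2(\log p)/p\le2/e$. Except with probability $e^{-p/8}$, row 1 is hit at most $(\log p)/(4\theta_2)$ times. Given such a set of hits, the entries of row 1 are missed independently. Since $1-\theta_2\ge e^{-2\theta_2}$, each is missed with probability at least $p^{-1/2}$. So, except with probability $e^{-\sqrt p/2}$, some $e_1e_k^\top$ lies in the null space. ∎

### 5.4. Proof of Theorem 3.2

As is usual for instance optimality [10], we construct a matrix that the design nearly annihilates. Let $\nu=n/(p_1p_2)$ and $X_i=\beta^{(i)}(\gamma^{(i)})^\top$. Let $\Pi_i$ be the orthogonal projection onto the span of $X_i$ in $\mathbb R^{p_1\times p_2}$, and define
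$$Q=\sum_i\Pi_i(e_1e_1^\top),\qquad R=e_1e_1^\top-Q.$$
By invariance under sign changes and permutations of coordinates, $E\Pi_i$ is a multiple of the identity. The multiple is at most $1/(p_1p_2)$. Hence $E\|Q\|_F^2\le\nu+\nu^2\le2\nu$, and $\|R\|_F\ge1/2$ with probability at least $1-8\nu\ge0.95$.

Next,
$$\langle X_i,R\rangle=-\Big\langle X_i,\sum_{l\ne i}\Pi_l(e_1e_1^\top)\Big\rangle,$$
and the sum is independent of $X_i$. So $\sigma:=\|\mathcal X(R)\|_2/\sqrt n$ satisfies $E\sigma^2\le2\nu$. The rank of $Q$ is at most the number of hits of entry $(1,1)$, which gives
$$E\|R_{-\max(r)}\|_*\le E\|Q\|_*\le\sqrt{2d\nu}=\sqrt2/\eta_0.$$

At noise level $\sigma$, the observation $y=0$ is consistent with both $A=0$ and $A=R$. Thus (3.1) implies
$$\|R\|_F\le L\big(2\sigma+\|Q\|_*/\sqrt r\big).$$
The last factor has mean at most $5/\min(\nu^{-1/2},\eta_0\sqrt r)$. By Markov's inequality it is at most 20 times this value with probability at least $0.95$. The theorem follows. ∎

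### 5.5. Proof of Theorem 3.3

Let $T=\|A_{-\max(r)}\|_*$ and $\rho=\sigma\sqrt{rp/n}+T/\sqrt r$.

*The first step.* Write the first $n$ errors as $z=z'+z''$, where $z'$ is $z$ clipped at $\pm\sigma\sqrt{n/p}$. Since $|z''_i|\le z_i^2/(\sigma\sqrt{n/p})$, we have $E\|z''\|_2^2\le3\sigma^2p$. By Gaussian concentration, $\|z''\|_2\le C\sigma\sqrt p$ and $\|z\|_2\le C\sigma\sqrt n$ with probability at least $1-2e^{-p}$.

Given $z$, Lemma 5.1 with $\Lambda\le2\sqrt{s_1s_2}$ and Markov's inequality show that $\|\mathcal X^*(z')\|\le C\sigma\sqrt{np}$ with probability at least $1-p^{-2}$. Let $R=\tilde A-A$ and $v=\|\mathcal X(R)\|_2/\sqrt n$. For large $C_0$,
$$n^{-1}\langle z,\mathcal X(R)\rangle\le\tfrac14\lambda\|R\|_*+\lambda v.$$
As in [20], compare the objective at $\tilde A$ and at $A$. With (5.15), this gives
$$\tfrac12v^2+\tfrac12\lambda\|R\|_*\le C\lambda\sqrt r\,v+2\lambda T.$$
Hence $v\le C\rho$, $\|R\|_*\le C\sqrt r\rho$ and $\Delta(R)\le C\rho$.

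Let $\bar\theta=\max(\theta_1,\theta_2)$. The conditions $d\ge s_1+s_2$ and $n\ge rp$ imply
$$\bar\theta\eta_0^2\le p/n,\qquad r\eta_0^2\le m,\qquad\bar\theta m\le1.$$
Apply Theorem 2.2 to $U=A-\tilde A$. By the first of these inequalities, the row and column parts have Frobenius norm at most $C\rho$. With the second, we get
$$U=U'+U'',\qquad\|U'\|_F\le C\rho,\qquad\|U''\|_1\le C\sqrt m\,\rho.\tag{5.16}$$

*The second step.* Condition on the first $n$ measurements. A ratio entering $\hat U_{jk}$ differs from $U_{jk}$ by
$$\frac{\langle U_{j\cdot},g_i^{-k}\rangle}{g_{ik}}+\frac{\langle U_{\cdot k},b_i^{-j}\rangle}{b_{ij}}+\frac{(b_i^{-j})^\top Ug_i^{-k}+\sqrt{\theta_1\theta_2}\,z_i}{b_{ij}g_{ik}}.$$
Given the set of indices entering the median, these differences are i.i.d. Their mean absolute value is at most
$$C\big(\bar\theta^{1/2}\|U'\|_F+\bar\theta\|U''\|_1+\sqrt{\theta_1\theta_2}\,\sigma\big)\le C\rho/\sqrt m.$$
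There are at least $cd$ such indices, except with probability $e^{-cd}$. Markov's and Chernoff's inequalities and a union bound now give
$$\max_{j,k}|\hat U_{jk}-U_{jk}|\le C\rho/\sqrt m$$
with probability at least $1-p^{-2}$.

The error of $\hat A$ on the $\lfloor m\rfloor$ selected positions therefore has Frobenius norm at most $C\rho$. Let $B$ be the restriction of $U$ to the other positions. By (5.16), the $(\lfloor m\rfloor+1)$th largest absolute entry of $U$ is at most $\|U'\|_F/\sqrt m+\|U''\|_1/m\le C\rho/\sqrt m$. So all entries of $B$ are at most $C\rho/\sqrt m$ in absolute value. Finally,
$$\|B\|_F^2=\langle B,U'\rangle+\langle B,U''\rangle\le C\rho\|B\|_F+C\rho^2,$$
which gives $\|B\|_F\le C\rho$. ∎

## Appendix: Proofs of the technical lemmas

### A.1. Proof of Lemma 5.1

We compare moments with those of a small dense matrix, following an idea of Bandeira and van Handel [1]. Assume $\|\lambda\|_\infty=1$, and put
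$$M=\sum_i\lambda_ib_ig_i^\top,\qquad v=\theta_1\theta_2p\|\lambda\|_2^2,\qquad L^2=\frac{\max(s_1,q)\max(s_2,q)}{q^2},\qquad u=\frac v{qL^2}.$$

Expand $E\operatorname{tr}(MM^\top)^q$ over closed walks that repeat the pattern row, measurement, column, measurement $q$ times. By symmetry, only walks that traverse every edge an even number of times contribute. Each visit to a measurement vertex $i$ uses one row edge and one column edge. So $i$ is visited an even number $2h_i$ of times, with $\sum_ih_i=q$, and it has between $1$ and $h_i$ neighbors of each kind.

Group the walks by shape, that is, up to relabeling within the three classes of vertices. A walk contributes the product of three factors:

- a product $\chi\ge0$ of moments of $\mathcal P$, which depends only on the shape;
- a factor $\theta_1$ for each distinct row edge and $\theta_2$ for each distinct column edge;
- the factor $\prod_i\lambda_i^{2h_i}\le\prod_i\lambda_i^2$.

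Fix a shape and a spanning tree rooted at its initial row. Let measurement vertex $i$ have $a_i$ row children and $a'_i$ column children. Summing over labels, the shape contributes at most $\chi p_1\prod_if_i$, where $f_i$ accounts for the label of $i$, the edges at $i$ and the labels of its children. If the parent of $i$ is a row, we can take
$$f_i=\begin{cases}\|\lambda\|_2^2\,\theta_1s_1^{a_i}s_2^{a'_i},&a'_i\ge1,\\ \|\lambda\|_2^2\,\theta_1\theta_2s_1^{a_i},&a'_i=0.\end{cases}$$
In the second case the factor $\theta_2$ comes from a column edge outside the tree. Since $a_i\le h_i-1$, $a'_i\le h_i$ and $q\le p$, both cases give
$$f_i\le v\,q^{a_i+a'_i-1}L^{2(h_i-1)}=u\,q^{a_i+a'_i}L^{2h_i}.$$
The same bound holds when the parent is a column. If the shape has $a$ row and column vertices in total and $k$ measurement vertices, it therefore contributes at most $\chi p_1L^{2q}q^{a-1}u^k$.

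Let $\bar M=\sum_{i\le\bar n}\bar b_i\bar g_i^\top$, where $\bar n=\lceil u\rceil+q$ and the vectors $\bar b_i,\bar g_i\in\mathbb R^{2q}$ have i.i.d. entries from $\mathcal P$. A shape has at most $q$ vertices in each class, so it contributes at least $\chi q^au^k$ to $E\operatorname{tr}(\bar M\bar M^\top)^q$. Hence
$$E\|M\|^{2q}\le\frac{p_1}qL^{2q}\,E\operatorname{tr}(\bar M\bar M^\top)^q\le2p_1L^{2q}E\|\bar M\|^{2q}.$$
Bernstein's inequality on $1/4$-nets of the unit sphere of $\mathbb R^{2q}$ gives
$$P\big(\|\bar M\|>C\sqrt{\bar n(q+t)}+C(q+t)\big)\le e^{-t},\qquad t>0.$$
So $(E\|\bar M\|^{2q})^{1/2q}\le C(\sqrt{uq}+q)$. The lemma follows because $(2p_1)^{1/2q}\le C$, $L\sqrt{uq}=\sqrt v$ and $Lq\le2\Lambda$. ∎

### A.2. Proof of Lemma 5.2

The assumption implies $n\ge p$ and $\Lambda^2\le2dp$. Let
$$S=\sup_{\|R\|_*\le1}\sum_i\big(\mu(R)-|b_i^\top Rg_i|\big).$$
Symmetrization, contraction and Lemma 5.1 give $ES\le C\sqrt{dp}$.

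Bousquet's inequality [4] applies to a supremum of sums of $n$ i.i.d. centered terms that are bounded above by $a$ and have variance at most $a^2$. It states that
$$S\le ES+\sqrt{2x(na^2+2aES)}+ax/3$$
with probability at least $1-e^{-x}$. Taking $a=\sqrt{\theta_1\theta_2}$ and $x=p$ gives $S\le C\sqrt{dp}$. Thus, for all $R$,
$$\mu(R)\le\frac1n\sum_i|b_i^\top Rg_i|+\frac{C\sqrt{dp}}n\|R\|_*\le C\sqrt{\theta_1\theta_2}\,\Delta(R).\qquad∎$$

### A.3. Proof of Lemma 5.3

We may assume that $t_*=t_{\lfloor\epsilon/\pi\rfloor+1}$ exists and is positive. Let $U=\sum_u\min(t_u,t_*)^21_{H_u}$. Then $EU\ge\epsilon t_*^2$ and $\operatorname{Var}U\le3t_*^2EU$, so $EU^2\le4(EU)^2/\epsilon$. By Hölder's inequality,
$$(E\sqrt U)^2\ge\frac{(EU)^3}{EU^2}\ge\frac\epsilon4EU\ge\frac\epsilon4\,\pi\sum_{u>\epsilon/\pi}t_u^2.\qquad∎$$

### A.4. Proof of Lemma 5.4

*Proof of (5.3).* A fixed site has more than $(1+\epsilon)D$ hits with probability at most $e^{-\epsilon^2D/3}$. For a fixed $\epsilon$-isolated list of length $v$, the sum $\sum_{u\le v}|I_u|$ is binomial with mean between $(1-\epsilon)Dv$ and $Dv$. It falls below $(1-2\epsilon)Dv$ with probability at most $e^{-\epsilon^2Dv/2}$.

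There are at most $p^{2v}$ such lists, and every prefix of an isolated list is isolated. A union bound therefore gives $\sum_{u\le v}|J_u\setminus I_u|\le3\epsilon Dv$ for all isolated lists and all $v$. Since $w_ut_u$ is nonincreasing, summation by parts yields (5.3).

*Discretization.* By homogeneity in $w$ and in $(x,t)$, assume $w_1=t_1=1$. Extend $w$ and $t$ by zeros, and let $L=\lfloor\log_2p^2\rfloor$. For $0\le\ell\le L$, block $\ell$ consists of the indices $2^\ell\le u<2^{\ell+1}$.

Let $\bar w_\ell$ be the smallest integer power of two that is at least $\max(w_{2^\ell},p^{-2})$, and define $\bar t_\ell$ likewise. Each of these sequences is nonincreasing, with $L+1$ terms and $L+1$ possible values. So there are at most $\binom{2L+1}L^2\le p^8$ *profiles* $(\bar w,\bar t)$. Monotonicity of $w$ and $t$ gives
$$\sum_\ell2^\ell\bar w_\ell\bar t_\ell\le16\langle w,t\rangle,\qquad\sum_\ell2^\ell\bar w_\ell\le8\|w\|_1,\qquad\sum_\ell2^\ell\bar w_\ell^2\le16\|w\|_2^2.\tag{A.1}$$

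Fix a profile. Put $n_\ell=\lceil2^{\ell+1}D\rceil$, $B=\sum_\ell n_\ell\bar w_\ell\bar t_\ell$ and
$$\Psi(x)=E|\langle x,Z\rangle|\sum_\ell n_\ell\bar w_\ell+N(x)\Big\{a_1\Big(\sum_\ell n_\ell\bar w_\ell^2\Big)^{1/2}+a_2\Big\}.$$
For a finite family $\mathcal Z$ of vectors, let
$$f_\ell(\mathcal Z,x)=\bar w_\ell\sum_{\zeta\in\mathcal Z}\min(|\langle x,\zeta\rangle|,\bar t_\ell).$$

*Replacing one block at a time.* Fix an $\epsilon$-isolated list. Let $\mathcal Z_\ell$ be the family of vectors $\phi_{e_u}(\omega_i)$ with $u$ in block $\ell$ and $i\in I_u$. Let $\mathcal Z'_\ell$ consist of $n_\ell$ fresh independent copies of $Z$, and let $E'$ denote expectation over the fresh copies. For $-1\le\ell\le L$, define
$$V_\ell=E'\sup_{\Psi(x)\le\epsilon B}\Big\{\sum_{k\le\ell}f_k(\mathcal Z_k,x)+\sum_{k>\ell}f_k(\mathcal Z'_k,x)\Big\}.$$
The point of this definition is that $V_\ell$ depends on the list only through its first $2^{\ell+1}-1$ sites.

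For each admissible $x$, the sum in $V_{-1}$ has mean at most $\epsilon B$. By symmetrization, contraction and (5.2), the expected supremum of the centered sum is at most $2\epsilon B$. Hence $V_{-1}\le3\epsilon B$.

We claim that, for $0\le\ell\le L$,
$$P\big(V_\ell>V_{\ell-1}+3\epsilon n_\ell\bar w_\ell\bar t_\ell\big)\le e^{-2^\ell D/3}+e^{-2\epsilon^2n_\ell}.\tag{A.2}$$
Condition on the indices and values of the $\omega_i$ that hit a site in an earlier block. Condition also on the set of indices whose first hit lies in block $\ell$. This fixes $V_{\ell-1}$ and $|\mathcal Z_\ell|$. By Chernoff's inequality, $|\mathcal Z_\ell|\le n_\ell$ except with probability $e^{-2^\ell D/3}$.

Under this conditioning the members of $\mathcal Z_\ell$, indexed by $i$, are i.i.d. Their law is a mixture of the laws of $\phi_{e_u}(\omega)$ given $\omega\in H_{e_u}\setminus\bigcup_{v<u}H_{e_v}$. By isolation, it is within total variation distance $2\epsilon$ of the law of $Z$.

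Changing one member changes $V_\ell$ by at most $\bar w_\ell\bar t_\ell$, and adding members cannot decrease it. Couple the members with copies of $Z$, and add further copies until there are $n_\ell$. This shows that, when $|\mathcal Z_\ell|\le n_\ell$, the conditional mean of $V_\ell$ is at most $V_{\ell-1}+2\epsilon n_\ell\bar w_\ell\bar t_\ell$. McDiarmid's inequality now proves (A.2).

*Conclusion.* For each $\ell$, there are at most $p^8(p^2+1)^{2^{\ell+1}}$ distinct events of the form (A.2). Since $D\ge C\epsilon^{-2}\log p$, their total probability over all $\ell$ is at most $e^{-c\epsilon^2D}$. Outside these events, $V_L\le6\epsilon B$ for all profiles and all isolated lists.

Because $f_\ell(\mathcal Z,ax)\le af_\ell(\mathcal Z,x)$ for $a\ge1$, it follows that
$$\sum_\ell f_\ell(\mathcal Z_\ell,x)\le6\max\{\epsilon B,\Psi(x)\}\qquad\text{for all }x.$$
The left side dominates the left side of (5.4). By (A.1), the right side is at most the right side of (5.4). ∎
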